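# Sharp Step Counts for Scale Space and Inverse Scale Space Flows with Nearly Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive inverse scale space (aISS) method of Möller and Burger computes polyhedral flows exactly in finitely many steps. We determine how many steps it needs for $\ell^1$ regularization when the $N\times N$ Gram matrix is within $\delta\le 1/2$ of the identity in spectral norm. With $k=\delta^2N$, the logarithm of the worst-case number of steps is of order
$$\log N+\min\{N,\ k\log^2(2+k)\}.$$
For the forward scale space flow of $\|Tu\|_1$ the order is $\log N+k$, provided that $\delta\le c/\log N$. This gives the exact order of $\delta$ at which each flow ceases to have polynomially many steps, and the two orders differ. The squared logarithm is that of the Rademacher–Menshov theorem on orthogonal series.

**Key words:** Inverse Scale Space, Scale Space, Polyhedral Functions, Worst-Case Complexity, Restricted Isometry, Maximal Inequalities

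## 1 Introduction

Many regularization methods follow a piecewise linear path and can be computed exactly by moving from one breakpoint to the next. Their cost depends on the number of breakpoints. Extending [BMBO13], Möller and Burger [MB11] showed that the inverse scale space flow and the forward scale space flow of a polyhedral function are of this kind. They proved finite termination and found the resulting aISS method to be fast in experiments with sparse solutions.

We ask how far finite termination can be improved for well conditioned problems. Consider the inverse scale space flow
$$\partial_tp=A^T(f-Au),\qquad p\in\partial\|u\|_1,\qquad p(0)=0, \tag{1.1}$$
where $A$ has $N$ columns, and the scale space flow
$$\partial_tu=-T^Tq,\qquad q\in\partial\|\cdot\|_1(Tu),\qquad u(0)=f, \tag{1.2}$$
where $T$ has $N$ rows. Let $G=A^TA$, respectively $G=TT^T$. A *step* is a maximal time interval on which $u$ in (1.1), respectively $q$ in (1.2), is constant.

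Let $S_{\rm inv}(N,\delta)$ and $S_{\rm fwd}(N,\delta)$ be the largest numbers of steps over all real data with $\|G-I\|\le\delta$. Throughout,
$$N\ge2,\qquad 0<\delta\le\tfrac12,\qquad k=\delta^2N,\qquad \delta_N=\frac1{24\lceil\log N\rceil},$$
and logarithms are to base two. We prove that, up to absolute constant factors,
$$\log S_{\rm inv}(N,\delta)\asymp\log N+\min\{N,\ k\log^2(2+k)\}, \tag{1.3}$$
$$\log S_{\rm fwd}(N,\delta)\asymp\log N+k\qquad\text{if }\delta\le\delta_N. \tag{1.4}$$
In particular, aISS can take $2^{\Omega(N)}$ steps although $G$ tends to the identity. For $s$-sparse signals, the upper bound in (1.3) extends to underdetermined matrices with restricted isometry constant $O(1/\log s)$.

Earlier work treats the two ends of this range. If $TT^T$ is diagonally dominant, which holds for $k\le1$, then (1.2) agrees with variational regularization [BGMEC16]. Diagonal dominance of $(A^TA)^{-1}$ plays a similar role for the Lasso [MRY07]. Without a condition on $A$, the Lasso path can have $(3^N+1)/2$ pieces [MY12], but that example is badly conditioned. An exponential upper bound for (1.1) appears in [PF23], and the worst case of a related algorithm is studied in [LD25, Appendix B.4]. We know of no published matching bounds in terms of $\delta$.

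Theorem 6 of the preprint [MB11] states that the index set of the forward flow always increases, which would limit (1.2) to $N+1$ steps. This is known to fail for total variation on graphs [KSS19]. Our lower bound shows by how much it fails near orthogonality.

Section 2 collects the facts we need about the flows. In Section 3 we show that their velocity cannot move far without losing energy. Section 4 proves (1.3) and Section 5 proves (1.4). In Section 6 we compare the flows with the variational path.

## 2 Polyhedral Flows

### 2.1 Exact solutions

We use the following results of [MB11, Theorems 2 and 3, Section 5]. Both flows have finitely many steps, and we take $u$ in (1.1) and $q$ in (1.2) to be right-continuous.

- In (1.1), $u(t)$ minimizes $\|Au-f\|$ subject to $p(t)\in\partial\|u\|_1$.
- In (1.2), $q(t)$ minimizes $\langle q,Gq\rangle$ over $\partial\|\cdot\|_1(Tu(t))$.

The solutions are unique. For (1.1), and for the same flow with any convex regularizer, the difference of two solutions satisfies
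$$\partial_t\langle\Delta p,G^{-1}\Delta p\rangle=-2\langle\Delta p,\Delta u\rangle\le0.$$
For (1.2), $\|\Delta u\|$ is nonincreasing by the same monotonicity.

For the inverse flow put
$$\bar u=G^{-1}A^Tf,\qquad v=\partial_tp,\qquad E=G^{-1}-I,\qquad W=\langle v,G^{-1}v\rangle .$$
Then $\|E\|\le2\delta$, $W=\|A(u-\bar u)\|^2$, and
$$v+u=\bar u-Ev. \tag{2.1}$$
The *pattern* $\sigma(t)$ has entry $p_i(t)$ if $|p_i(t)|=1$, and $0$ otherwise.

For the forward flow put
$$z=Tu,\qquad E=G-I,\qquad W=\langle q,Gq\rangle .$$
Then $\partial_tz=-q-Eq$, and the pattern is $\sigma(t)=\operatorname{sign}z(t)$.

### 2.2 Energy and patterns

**Lemma 1.** *Let $x=v$ for the inverse flow and $x=q$ for the forward flow.*

1. *At each jump, $W(t-)-W(t)\ge\frac12\|x(t)-x(t-)\|^2$.*
2. *In the inverse flow, $u_iv_i=0$ and $v_i\in\{0,\bar u_i-(Ev)_i\}$. In the forward flow, $q_i\in\{1,-1,-(Eq)_i\}$.*
3. *Times in different steps have different patterns. Hence there are at most $3^N$ steps.*

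*Proof.* At a jump, the old minimizer is still feasible, because subdifferentials have closed graphs. The new minimizer is a projection onto a convex set. Thus $W$ drops by at least $\langle\Delta v,G^{-1}\Delta v\rangle$, respectively $\langle\Delta q,G\Delta q\rangle$. This gives the first claim.

If $u_i\ne0$ during a step of (1.1), then $p_i$ is constant there. Otherwise (2.1) determines $v_i$. During a step of (1.2), either $z_i$ vanishes identically or $q_i=\pm1$. This gives the second claim.

The pattern determines the minimization problem, hence $W$. Since $W$ strictly decreases from step to step, the third claim follows. □

## 3 Paths of Finite Quadratic Variation

Lemma 1 bounds the sum of the squared jumps of $x$. By itself this allows many small jumps to add up to a large displacement. We now exclude this for $\delta\le\delta_N$.

**Definition 1.** A path $x$ in $\mathbb R^N$ has a *control of size $V$* if there is a nondecreasing function $\omega$ with values in $[0,V]$ such that
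$$\|x(t)-x(\tau)\|^2\le\omega(t)-\omega(\tau)\qquad\text{for }\tau<t.$$

The next lemma is the dyadic argument of Rademacher and Menshov (see [KS89]).

**Lemma 2.** *Let $x$ start at time $t_0$ and have a control of size $V$. Let $E$ be an $N\times N$ matrix with $\|E\|\le\varepsilon$, and put*
$$m_i=\sup_t|(E(x(t)-x(t_0)))_i|.$$
*Then*
$$\|m\|\le3\lceil\log N\rceil\varepsilon\sqrt V, \tag{3.1}$$
$$\#\{i:m_i\ge\tfrac12\}\le32\,\varepsilon^2V\,\lceil\log(2+16\varepsilon^2V)\rceil^2. \tag{3.2}$$

*Proof.* We may assume $V>0$. For $l=0,\dots,L$, divide $[0,V]$ dyadically into $2^l$ cells. For each cell meeting the range of $\omega$, choose a time whose $\omega$-value lies in it, taking $t_0$ at level zero. Let $\pi_l(t)$ be the time chosen for the level-$l$ cell containing $\omega(t)$.

The increment $x(\pi_l(t))-x(\pi_{l-1}(t))$ takes at most $2^l$ values, each of squared norm at most $2^{1-l}V$. Bounding a maximum by a sum gives
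$$\sum_i\sup_t\big|\big(E(x(\pi_l(t))-x(\pi_{l-1}(t)))\big)_i\big|^2\le2\varepsilon^2V.$$
Moreover, $\|x(t)-x(\pi_L(t))\|^2\le2^{-L}V$. Summing over the levels, we find a vector $a$ with
$$m_i\le a_i+2^{-L/2}\varepsilon\sqrt V,\qquad \|a\|\le\sqrt2\,L\varepsilon\sqrt V.$$
The choice $L=\lceil\log N\rceil$ gives (3.1). For $L=\lceil\log(2+16\varepsilon^2V)\rceil$, the inequality $m_i\ge1/2$ forces $a_i\ge1/4$, which gives (3.2). □

We write $\operatorname{osc}$ for the supremum minus the infimum of a scalar function.

**Lemma 3.** *Let $\|E\|\le2\delta_N$, let $x$ have bounded variation, and let $\omega$ be nondecreasing. Suppose that for all $\tau<t$ and all $i$,*
$$|x_i(t)-x_i(\tau)|\le\operatorname{osc}_{[\tau,t]}(Ex)_i+a_i(\tau,t),\qquad \|a(\tau,t)\|^2\le\omega(t)-\omega(\tau).$$
*Then $\|x(t)-x(\tau)\|^2\le4(\omega(t)-\omega(\tau))$.*

*Proof.* Let $V(\tau,t)$ be the supremum of $\sum_j\|x(t_j)-x(t_{j-1})\|^2$ over all partitions of $[\tau,t]$. It is finite and superadditive, so $V(\tau,\cdot)$ is a control on $[\tau,t]$. By (3.1), the vector of oscillations has norm at most
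$$12\lceil\log N\rceil\delta_N\sqrt{V(\tau,t)}=\tfrac12\sqrt{V(\tau,t)}.$$
Therefore
$$\|x(t)-x(\tau)\|\le\tfrac12\sqrt{V(\tau,t)}+\sqrt{\omega(t)-\omega(\tau)}.$$
Apply this to each interval of a partition. Minkowski's inequality and superadditivity give
$$\sqrt{V(\tau,t)}\le\tfrac12\sqrt{V(\tau,t)}+\sqrt{\omega(t)-\omega(\tau)},$$
and the claim follows. □

**Proposition 1.** *Let $\delta\le\delta_N$, and let $x=v$ or $x=q$ as in Lemma 1. Then*
$$\|x(t)-x(\tau)\|^2\le32\,(W(\tau)-W(t))\qquad\text{for all }\tau<t. \tag{3.3}$$

*Proof.* By Lemma 1, the values of $x_i$ on $[\tau,t]$ lie in the union of at most two points and one interval of length $\operatorname{osc}_{[\tau,t]}(Ex)_i$. This union has at most two gaps between $x_i(\tau)$ and $x_i(t)$, and each gap must be crossed by a single jump.

The first hypothesis of Lemma 3 therefore holds with $a_i$ equal to twice the largest jump of $x_i$ in $(\tau,t]$. Again by Lemma 1,
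$$\|a\|^2\le4\sum_{\text{jumps in }(\tau,t]}\|\Delta x\|^2\le8(W(\tau)-W(t)).$$
Apply Lemma 3 with $\omega=-8W$. □

## 4 The Inverse Scale Space Flow for a Nearly Orthogonal Matrix

Below, $c$ and $C$ denote positive absolute constants.

### 4.1 Upper bound

We show that only few coordinates of $p$ can ever leave $\pm1$.

**Proposition 2.** *Let $\delta\le\delta_N$. There is an index set $B$ with $|B|\le Ck\log^2(2+k)$ and the following property. If $i\notin B$ and $|p_i(\tau)|=1$, then $\bar u_i\ne0$ and $p_i$ is constant on $[\tau,\infty)$. Consequently, (1.1) has at most $(N+1)3^{|B|}$ steps.*

*Proof.* We will apply Lemma 2 to $p(t)$ and to $y(t)=tv(t)$.

**1. An energy estimate.** The following is the classical estimate for convex gradient flows [Bre73]. Since $p$ is bounded, $v=0$ during the last step. Let $p^*$ be the final value of $p$. Lemma 1 gives $W=\langle\bar u,v\rangle$, and $\langle u,p-p^*\rangle\ge0$ because $\|p^*\|_\infty\le1$. Hence
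$$\partial_t\,\tfrac12\langle p-p^*,G^{-1}(p-p^*)\rangle=\langle\bar u-u,p-p^*\rangle\le-\int_t^\infty W.$$
Integration yields
$$\int_0^\infty tW(t)\,dt\le\tfrac12\langle p^*,G^{-1}p^*\rangle\le N. \tag{4.1}$$

**2. A control for $y$.** Write $y(t)-y(\tau)=(t-\tau)v(t)+\tau(v(t)-v(\tau))$. Using $\|v\|^2\le\frac32W$, the monotonicity of $W$, and (3.3), we get
$$\|y(t)-y(\tau)\|^2\le6\int_\tau^t\theta W(\theta)\,d\theta+64\sum_{\tau<\theta\le t}\theta^2\big(W(\theta-)-W(\theta)\big).$$
Taken over all jumps, the last sum equals $2\int_0^\infty\theta W\,d\theta$. By (4.1), $y$ has a control of size $134N$.

**3. A control for $p$.** Put
$$\ell_i(\tau,t)=\int_\tau^t\Big(|\bar u_i|\,1_{\{\theta|\bar u_i|<1\}}+\theta|\bar u_iv_i(\theta)|\Big)\,d\theta.$$
We claim that
$$|p_i(t)-p_i(\tau)|\le\operatorname{osc}_{[\tau,t]}(Ep)_i+\min\{2,\ell_i(\tau,t)\}. \tag{4.2}$$

Split $[\tau,t]$ at time $1/|\bar u_i|$, allowing either part to be empty. On the later part, the increment of $p_i$ is at most $\int|v_i|\le\int\theta|\bar u_iv_i|$ in absolute value.

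On the earlier part, a nonzero increment is also attained over a subinterval in whose interior $p_i$ lies strictly between its two end values. There $u_i=0$, so $v_i=\bar u_i-(Ev)_i$. This increment is thus bounded by $|\bar u_i|$ times the length of the earlier part, plus the oscillation of $(Ep)_i$. Together with $|p_i|\le1$, this proves (4.2).

Since $u_iv_i=0$,
$$\sum_i|\bar u_iv_i|=\sum_i|(G^{-1}v)_iv_i|\le2\|v\|^2\le3W.$$
So $\sum_i\ell_i(0,\infty)\le4N$ by (4.1). As $\min\{2,\ell\}^2\le2\ell$, Lemma 3 applies with $\omega(t)=2\sum_i\ell_i(0,t)$. It gives $p$ a control of size $32N$.

**4. The exceptional set.** Let $B$ consist of all $i$ with
$$\sup_t|(Ep(t))_i|\ge\tfrac12\qquad\text{or}\qquad\sup_t|(Ey(t))_i|\ge\tfrac12.$$
Since $p(0)=y(0)=0$, (3.2) gives $|B|\le Ck\log^2(2+k)$.

Let $i\notin B$, and let $\tau$ be the first time with $|p_i(\tau)|=1$, say $p_i(\tau)=1$. Integrating (2.1) gives $1=\tau\bar u_i-(Ep(\tau))_i$, so $\tau\bar u_i>1/2$. For $t\ge\tau$,
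$$t\big(\bar u_i-(Ev(t))_i\big)=t\bar u_i-(Ey(t))_i>0.$$
By Lemma 1, $v_i(t)\ge0$, so $p_i$ stays at $1$.

Each entry of the pattern outside $B$ thus changes at most once. At most $(N+1)3^{|B|}$ patterns occur, and Lemma 1 finishes the proof. □

### 4.2 An oscillating flow near a corner

Both lower bounds use the *reflected flow*
$$\partial_tz=Mu-b,\qquad z\ge0,\quad u\ge0,\quad z_iu_i=0,\qquad z(0)=z^0, \tag{4.3}$$
where $M$ is symmetric positive definite and $z^0$ has positive entries. With $p=z^0-z$, this is the inverse scale space flow for the regularizer equal to $\langle z^0,u\rangle$ on $u\ge0$ and $+\infty$ elsewhere. It therefore has a unique solution with finitely many steps.

The next construction combines the doubling of a sawtooth, as in [Tel16], with a separation of scales between coordinates, as in [MY12]. Oscillating reflected flows with nonsymmetric matrices appear in [GK10].

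**Lemma 4.** *Let $n\ge1$, $K=2n$ and $0<\eta<1$. There are a symmetric $K\times K$ matrix $M$ with $\|M-I\|\le\eta$, a positive vector $z^0$ and a vector $b$ such that (4.3) has at least $2^n$ steps in $[0,1]$.*

*Proof.* Recall Skorokhod's formula [Sko61]. For continuous $\zeta$ with $\zeta(0)\ge0$, there is exactly one continuous nondecreasing $U$ with $U(0)=0$ such that $\zeta+U\ge0$ and $U$ increases only where $\zeta+U=0$. It is
$$U(t)=\mathcal R[\zeta](t)=\max_{\tau\le t}(-\zeta(\tau))_+.$$
The map $\mathcal R$ is $1$-Lipschitz in the supremum norm.

Let $w_j(t)=\operatorname{dist}(2^jt,2\mathbb Z)$, so that $w_0(t)=t$ on $[0,1]$. For $0\le j<n$ put
$$\zeta_{2j+1}=w_j-\tfrac13 2^jt,\qquad \zeta_{2j+2}=\tfrac23-w_j-\tfrac13 2^jt,$$
and let $U_i^*=\mathcal R[\zeta_i]$. As functions of $2^jt$, the two reflected functions $\zeta_i+U_i^*$ have period two and are linear between multiples of $1/2$. Their values at $0,\frac12,1,\frac32$ are
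$$(0,\tfrac13,\tfrac23,0)\qquad\text{and}\qquad(\tfrac23,0,0,\tfrac13).$$
Their sum is therefore $(2-w_{j+1})/3$, that is,
$$w_{j+1}=2^{j+1}t-3(U^*_{2j+1}+U^*_{2j+2}). \tag{4.4}$$
Hence there are constants $\alpha_i\ge0$, $\beta_i$ and $\Lambda_{ij}$ such that, on $[0,1]$,
$$U_i^*=\mathcal R\Big[\alpha_i-\beta_it+\sum_{j<i}\Lambda_{ij}U_j^*\Big].$$

We now make this triangular system symmetric. For small $\varepsilon>0$ set
$$M_{ii}=1,\qquad M_{ij}=M_{ji}=\varepsilon^{i-j}\Lambda_{ij}\ \ (j<i),\qquad z_i^0=\varepsilon^i(\alpha_i+\varepsilon),\qquad b_i=\varepsilon^i\beta_i.$$
For the solution of (4.3), the functions $U_i(t)=\varepsilon^{-i}\int_0^tu_i$ satisfy
$$U_i=\mathcal R\Big[\alpha_i+\varepsilon-\beta_it+\sum_{j<i}\Lambda_{ij}U_j+\sum_{j>i}\varepsilon^{2(j-i)}\Lambda_{ji}U_j\Big].$$
Let $D=\max_i\sup_{[0,1]}|U_i-U_i^*|$. Induction on $i$ gives $D\le C_n(\varepsilon+\varepsilon^2D)$, with $C_n$ independent of $\varepsilon$. Thus $D\to0$ and $M\to I$ as $\varepsilon\to0$.

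By (4.4), for small $\varepsilon$ the function $2^nt-3(U_{K-1}+U_K)$ is within $1/3$ of $w_n$. Its increments over the $2^n$ dyadic intervals of length $2^{-n}$ then alternate in sign. Since it is affine during each step, there are at least $2^n$ steps. □

Replacing $(z^0,b)$ by $(\lambda z^0,\mu b)$ with $\lambda,\mu>0$ replaces the solution by
$$\lambda z(\mu t/\lambda),\qquad \mu u(\mu t/\lambda). \tag{4.5}$$
On a time interval containing $2^n$ steps, we can therefore first make $z$ as small as we like. We can then make $b$ and $u$ as small as we like without changing the range of $z$.

### 4.3 Lower bound

The flow (1.1) starts at the center of the cube $[-1,1]^N$, whereas Lemma 4 needs $K$ slowly moving coordinates next to a corner. We carry them there with auxiliary coordinates.

Pushing them there directly would move their equilibrium by a vector of norm $\sqrt K$, which limits $K$ to $O(k)$. Instead we drive each coordinate against the wall at $-1$, keep pushing, and then undo the push. The coordinate ends at $+1$, although the net push is zero. These excursions can take place at different times, using the kernel $1/(j-i)$ of Menshov's example for orthogonal series (see [KS89]).

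**Proposition 3.** *Let $K=2n\ge2$, $h=\sum_{l=1}^K1/l$, and*
$$r=\max\{520,\lceil(93/(\delta h))^2\rceil\}.$$
*If $N\ge5Kr$, then $S_{\rm inv}(N,\delta)\ge2^n$.*

*Proof.* Put $m=3K+2$, $\rho=1/(5\sqrt N)$ and $\gamma=1/(4N^2)$. Take $(M,z^0,b)$ from Lemma 4 and rescale by (4.5). We choose $\eta$, then $z^0$, then $b$ sufficiently small, as required below. In particular, all entries of $z$ are at most $1/2$ on an interval containing $2^n$ steps.

**1. The data.** Define a $K\times m$ matrix $F$. For $j\le3K$ let
$$F_{ij}=\begin{cases}\dfrac{5}{h\,(j-K-i)}&\text{if }1\le|j-K-i|\le K,\\[2mm]0&\text{otherwise.}\end{cases}$$
Its last two columns are $F_{m-1}=\gamma\mathbf 1$ and $F_m=-z^0$. We may assume that each of these has $\ell^1$ norm at most $1/(2h)$.

The absolute row sums of $F$ are at most $11$, and its absolute column sums are at most $10$. The first $3K$ columns form a submatrix of a convolution operator whose symbol has modulus
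$$\frac{10}h\Big|\sum_{l=1}^K\frac{\sin l\theta}l\Big|\le\frac{30}h,$$
by the classical uniform bound for these sine sums. Thus $\|F\|\le31/h$.

We use $K$ *core* coordinates and $m$ blocks of $r$ auxiliary coordinates, at most $5Kr$ in total. Any remaining coordinates are decoupled and have zero data. Let $P$ be the matrix that takes block averages, so $PP^T=I/r$, and put
$$G=\begin{pmatrix}M+FF^T/r&FP\\P^TF^T&I\end{pmatrix}.$$
Since $\|FP\|\le\delta/3$, we have $\|G-I\|\le\delta$ for $\eta\le\delta/3$.

Let $\bar u$ equal $\rho^j$ on block $j$ and $\bar u_c=M^{-1}b$ on the core, where $\|\bar u_c\|_\infty\le\rho^{m+1}$. Take $A=G^{1/2}$ and $f=A\bar u$.

By uniqueness, all coordinates in a block evolve identically. Let $x_j$ and $a_j$ be the values of $p$ and $u$ on block $j$, and let $p_c,u_c$ be their core parts. The index $i$ will refer to the core. With $g=\bar u_c-u_c$, the flow reads
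$$\partial_tx_j=\rho^j-a_j+\frac{\langle F_j,g\rangle}r,\qquad \partial_tp_c=F\,\partial_tx+Mg. \tag{4.6}$$

**2. The blocks reach $+1$ in order and stay there.** Until $|x_j|$ first equals one, $a_j=0$. Integrating (4.6) gives
$$x_j(t)=t\rho^j+\tfrac1r\langle F_j,M^{-1}(p_c-Fx)\rangle.$$
We have $\|p_c-Fx\|_\infty\le12$. For small $\eta$, the last term is therefore at most $130/r\le1/4$ in absolute value. So block $j$ first meets the boundary at $+1$, at a time
$$t_j\in[\tfrac34\rho^{-j},\tfrac54\rho^{-j}].$$
These times increase with $j$, and
$$-\tfrac14\le x_l(t)\le\tfrac12\qquad\text{for }l>j,\ t\le t_j. \tag{4.7}$$

Suppose that blocks $1,\dots,j$ are at $+1$ at time $t$, where $0\le j\le m$. The vector equal to $\bar u$ on these blocks and zero elsewhere is feasible in the problem defining $u(t)$. Hence
$$\|u(t)-\bar u\|\le2\sqrt N\rho^{j+1}<\rho^j. \tag{4.8}$$
Thus $a_1,\dots,a_j>0$, and these blocks remain at $+1$ through the current step. By induction on the steps they remain there forever.

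**3. The core reaches the corner exactly.** Let $t^*=t_{m-1}$. We show that $p_c(t^*)=\mathbf 1$. Put $U=\int_0^tu_c$ and $\xi=p_c+U$. By (4.6),
$$\xi_i=\sum_{j\le3K}F_{ij}x_j+\gamma x_{m-1}+R_i,\qquad R=-z^0x_m+tb-(M-I)U.$$
The time $t^*$ is bounded in terms of $N$, and by (4.8) so are $u$ and $\partial_tp$. For small $\eta,z^0,b$ we therefore have, on $[0,t^*]$,
$$|R_i|\le\gamma/4,\qquad |\partial_tR_i|\le\gamma\rho^{m-1}/2.$$

We distinguish two ranges of $t$.

- For $t_{K+i}\le t\le t_{3K}$, part 2 and (4.7) give
$$\xi_i(t^*)-\xi_i(t)\ge\sum_{K+i<j\le3K}F_{ij}(1-x_j(t))\ge0.$$
The coefficients in this sum are nonnegative and add up to $5$. At $t=t_{K+i}$ the sum is thus at least $5/2$.
- For $t_{3K}\le t<t^*$, (4.8) gives $\|g\|\le2\sqrt N\rho^{m-1}$. By (4.6) and the choice of $\gamma$, we get $\partial_tx_{m-1}\ge\rho^{m-1}/2$. Hence $\partial_t\xi_i\ge0$.

On $[t_{K+i},t^*]$, the function $\xi_i$ thus gains more than $2$ and attains its maximum at $t^*$. Since $p_i$ gains at most $2$, we must have $u_i>0$, and hence $p_i=1$, somewhere in this interval.

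Let $\tau\le t^*$ be the last time with $p_i(\tau)=1$. On $(\tau,t^*)$ we have $u_i\le0$, so
$$p_i(t^*)\ge1+\xi_i(t^*)-\xi_i(\tau)\ge1.$$

**4. The last block starts the oscillation.** On $[t^*,t_m]$ take $u_c=0$. Then
$$\partial_tx_m=\nu:=\rho^m-\langle z^0,\bar u_c\rangle/r,\qquad \mathbf 1-p_c(t)=(t-t^*)(\nu z^0-b).$$
For small $b$, the number $\nu$ and all entries of $\nu z^0-b$ are positive. So are the multipliers
$$a_j=\rho^j+\langle F_j,g\rangle/r \tag{4.9}$$
of the blocks already at $+1$. At the end of this interval,
$$\mathbf 1-p_c(t_m)=\lambda z^0-(t_m-t^*)b,\qquad \lambda=1-x_m(t^*)\in[\tfrac12,\tfrac54],$$
and this vector has entries in $(0,1)$ for small $b$. We have therefore described the solution on $[t^*,t_m]$.

The last vector is exactly the state at time $t_m-t^*$ of the reflected flow with data $(M,\lambda z^0,b)$, which is still in its first step.

From $t_m$ on, let $z=\mathbf 1-p_c$ and $u_c$ follow that reflected flow, with $x=\mathbf 1$ and multipliers (4.9). This solves (4.6). By (4.5), the multipliers stay positive and $z$ stays below $1$ over $2^n$ steps. By uniqueness, (1.1) takes all these steps. □

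### 4.4 The worst-case number of steps

**Theorem 1.** *For all $N\ge2$ and $0<\delta\le1/2$,*
$$\log S_{\rm inv}(N,\delta)\asymp\log N+\min\{N,\ k\log^2(2+k)\}.$$

*Proof.* For $\delta\le\delta_N$, the upper bound follows from Proposition 2 and the bound $3^N$. For $\delta>\delta_N$ we have $k\log^2(2+k)\ge cN$, and $3^N$ suffices.

For the lower bound, $A=I$ and data with distinct positive entries give $N+1$ steps. Let $K$ be the largest even integer not exceeding $c_0\min\{N,k\log^2(2+k)\}$, where $c_0$ is a small absolute constant. If $K=0$ we are done. Otherwise, in the notation of Proposition 3,
$$5Kr\le CK+CN\frac K{kh^2}.$$
If $K\le\sqrt{c_0}\,k$, the last quotient is at most $\sqrt{c_0}$. If $K>\sqrt{c_0}\,k$, then $\log(2+k)\le Ch\log(1/c_0)$, and the quotient is at most $Cc_0\log^2(1/c_0)$.

Hence $5Kr\le N$ for small $c_0$, and Proposition 3 gives $2^{K/2}$ steps. □

The upper bound carries over to compressed sensing.

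**Conclusion 1.** *Let $s\ge2$ and $\delta\le c/\log(2s)$. Suppose that $\|A_S^TA_S-I\|\le\delta$ for every set $S$ of at most $2s$ columns, and that $f=A\bar u$ with $\bar u$ being $s$-sparse. Then aISS takes at most*
$$(2s+1)\,2^{C\delta^2s\log^2(2+\delta^2s)}$$
*steps, regardless of the number of columns of $A$. The logarithm of this bound is optimal up to a constant factor.*

*Proof.* Suppose that at least $s$ indices outside the support of $\bar u$ ever reach $|p_i|=1$. Take the first $s$ of them, breaking ties arbitrarily, and let $S$ be their union with the support.

Until the last of these indices reaches $\pm1$, the flow restricted to $S$ is the flow for $A_S$. All $s$ indices have $\bar u_i=0$, so they belong to the set $B$ of Proposition 2 for $A_S$. But $|B|<s$ for small $c$, a contradiction.

The entire flow therefore uses at most $2s$ columns, and Proposition 2 gives the bound. For optimality, take the examples of Theorem 1 with $N=s$. □

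By contrast, orthogonal matching pursuit needs only $O(s)$ steps once the restricted isometry constant of order $Cs$ is below an absolute constant [Zha11]. Theorem 1 rules out every subexponential bound for aISS under that hypothesis.

## 5 Scale Space Flows for Nearly Orthogonal Matrices

In the forward flow, a coordinate of $Tu$ can move away from zero only while $|(Eq)_i|>1$. Earlier pushes give it no lasting ability to do so, and the squared logarithm disappears.

**Theorem 2.** *For all $N\ge2$ and $0<\delta\le1/2$,*
$$S_{\rm fwd}(N,\delta)\ge\max\{N+1,\ 2^{\lfloor k/34\rfloor}\}.$$
*If $\delta\le\delta_N$, then*
$$S_{\rm fwd}(N,\delta)\le(192k+1)(N+1)\,3^{4k}.$$

*Proof.* **Upper bound.** The energy $W$ is nonincreasing and lies in $[0,3N/2]$. Divide this range into at most $192k+1$ intervals of length at most $1/(128\delta^2)$. This divides time into at most as many periods.

Fix a period and let $q^0$ be its first value of $q$. By (3.3), $\|E(q-q^0)\|\le1/2$ throughout the period. The set
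$$B=\{i:|(Eq^0)_i|>\tfrac12\}$$
has at most $4k$ elements. For $i\notin B$ and $z_i\ne0$,
$$\partial_t|z_i|=-1-\operatorname{sign}(z_i)(Eq)_i\le0.$$
So each entry of the pattern outside $B$ changes at most once during the period. By Lemma 1, the period contains at most $(N+1)3^{4k}$ steps.

**Lower bound.** The choice $T=I$ gives $N+1$ steps. Let $n=\lfloor k/34\rfloor\ge1$, $K=2n$ and $r=\lceil16/\delta^2\rceil$. Then $K(1+r)\le N$.

Take $(M,z^0,b)$ from Lemma 4 with $\eta\le\delta/2$. By decreasing $\eta$ and using (4.5), we may assume that $d=M\mathbf 1-b$ satisfies $\|d\|_\infty\le2$. We may also assume that the multiplier of (4.3), which we now call $a(t)$, has entries at most $2$ over $2^n$ steps.

Attach a block of $r$ auxiliary coordinates to each of the $K$ core coordinates. Let $D$ be the $Kr\times K$ matrix whose $i$-th column equals $d_i/r$ on block $i$ and zero elsewhere. Then $D^T\mathbf 1=d$ and $\|D\|\le2/\sqrt r\le\delta/2$. Put
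$$G=\begin{pmatrix}M&-D^T\\-D&I\end{pmatrix},\qquad T=G^{1/2},$$
with decoupled coordinates added to reach dimension $N$. Then $\|G-I\|\le\delta$.

Choose $f$ so that $Tf$ equals $z^0$ on the core. Its auxiliary entries are taken so large that they stay positive over the time interval considered. Let $q=1$ on the auxiliary coordinates and $q=\mathbf 1-a$ on the core. There
$$\partial_tz=-M(\mathbf 1-a)+d=Ma-b.$$
The constraints in (4.3) and $0\le a_i\le2$ give $q\in\partial\|z\|_1$. Hence this is the solution of (1.2), and it has at least $2^n$ steps. □

Theorems 1 and 2 locate the end of polynomial behavior for both flows.

**Conclusion 2.** *Let $\delta=\delta(N)\in(0,1/2]$ and $N\to\infty$.*

- *$S_{\rm inv}(N,\delta)$ is polynomially bounded if and only if $\displaystyle\delta=O\Big(\frac{\sqrt{\log N}}{\sqrt N\,\log\log N}\Big)$.*
- *$S_{\rm fwd}(N,\delta)$ is polynomially bounded if and only if $\displaystyle\delta=O\Big(\sqrt{\frac{\log N}N}\Big)$.*

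*Proof.* By Theorem 1, the first property is equivalent to $k\log^2(2+k)=O(\log N)$. By the lower bound of Theorem 2, the second requires $k=O(\log N)$. Conversely, this condition gives $\delta\le\delta_N$ for large $N$, so the upper bound applies. □

## 6 Comparison with the Variational Problem

The variational counterpart of (1.1) is the Lasso path
$$u_\lambda=\arg\min_u\ \tfrac12\|Au-f\|^2+\lambda\|u\|_1,\qquad\lambda>0.$$
When the flow never drops an index, its time average is this path [ORXYY16]. The following bound shows that the two nevertheless have different worst cases.

**Proposition 4.** *If $\|A^TA-I\|\le\delta\le N^{-1/4}/10$, the Lasso path has at most $(N+1)^2\,3^{16k}$ linear pieces.*

*Proof.* Here let $E=G-I$. By the optimality conditions, each sign vector $\sigma$ occurs on a single interval of $\lambda$. Order the nondegenerate intervals by decreasing $\lambda$.

On such a piece, $-\partial_\lambda u_\lambda=d$, where $d$ vanishes off the support of $\sigma$ and $d_i=\sigma_i-(Ed)_i$ on it. Thus $\|Ed\|\le2\sqrt k$. A nonzero coordinate can reach zero at the end of the piece only if $|(Ed)_i|>1$.

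Suppose two pieces, with data $(\sigma,d)$ and $(\sigma^0,d^0)$, differ in $l$ signs. Estimating separately on the coordinates where they agree and where they differ gives
$$\|d-d^0\|\le\delta\|d-d^0\|+2\sqrt l+4\sqrt k.$$
If $l\le R:=1/(256\delta^2)$, it follows that
$$\|E(d-d^0)\|\le\delta(4\sqrt R+8\sqrt k)<\tfrac12.$$

Starting from a piece $(\sigma^0,d^0)$, form a group of consecutive pieces for as long as $l\le R$. The set $B=\{i:|(Ed^0)_i|>1/2\}$ has at most $16k$ elements. No coordinate outside $B$ leaves the support at the end of any piece in the group. So the group has at most $(N+1)3^{16k}$ pieces.

The first piece after the group differs from $\sigma^0$ in more than $R\ge32k$ signs. All differences outside $B$ are additions to the support, so its support is larger than that of $\sigma^0$. Start the next group there. At most $N+1$ groups can be formed. □

**Example 1.** Let $\delta=\sqrt{(\log N)/N}$, with $N$ large. The Lasso path and the forward flow have polynomially many pieces for all data. The inverse scale space flow takes $N^{\Theta((\log\log N)^2)}$ steps in the worst case.

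## 7 Conclusions

We have determined the logarithm of the worst-case number of aISS steps for $\ell^1$ regularization, up to constant factors, for every dimension and every $\delta\le1/2$. The finite termination theorem of [MB11] improves to a polynomial bound only slightly beyond the range $\delta\asymp N^{-1/2}$ covered by diagonal dominance. From $\delta\asymp1/\log N$ on, counting all $3^N$ patterns already gives the right exponential order.

For the forward flow, our bounds match when $\delta\le\delta_N$ and when $\delta$ is a fixed constant. Between these ranges we only know that the exponent lies between the orders $\delta^2N$ and $N$. Our examples also use data with widely separated scales, and we make no claim about typical data.
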